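\documentclass[a4paper]{article}

\usepackage[top=2.4cm,bottom=3.2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{Equivalent formulations of optimal control problems\\
with maximum cost: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For $C^1$ dynamics with linear growth and a compact control set, Molina, Rapaport and Ram\'irez showed that minimizing the peak of a state variable is equivalent to two Mayer problems with constraint. When the velocity sets are convex, they also obtained a formulation by a differential inclusion and a convergent approximation from below. We give a short proof of all these results under the same hypotheses. It rests on an auxiliary control with at most one switch, and on an identity that turns a differential inequality into the monotonicity of two functions. The same identity gives a sharp error bound for the approximation.

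\medskip
\noindent{\bf Keywords.} Optimal control, maximum cost, Mayer problem, differential inclusion, error bound.
\end{abstract}

\section{Introduction}

Let $y$ be a scalar component of the state of a control system. We are interested in making its peak over a finite horizon as low as possible:
\[
\inf_{u(\cdot)}\ \max_{t\in[0,T]} y(t).
\]
A Bellman equation and a maximum principle for such criteria go back to \cite{BarronIshii,Barron}. To make standard solvers applicable, Molina, Rapaport and Ram\'irez \cite{MRR} add a state $z$ and a control $v$, and minimize $z(T)$. Their main result, for $C^1$ dynamics with linear growth and a compact control set, has three parts.\footnote{Numbering and comparisons refer to the arXiv version of \cite{MRR}.}
\begin{itemize}
\item[-] The peak problem is equivalent to a Mayer problem with a state constraint, and to another one with a mixed constraint (Propositions 3.1--3.3).
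\item[-] If the velocity sets are convex, an unconstrained Mayer problem for a discontinuous differential inclusion has optimal solutions, and they all solve the peak problem (Proposition 4.1).
\item[-] Under the same convexity, a family of Lipschitz Mayer problems indexed by $\theta>0$ has optimal solutions. As $\theta\to+\infty$, their values converge from below to the optimal peak, and subsequences of their trajectories converge to optimal ones (Proposition 4.2).
\end{itemize}
The proof in \cite{MRR} constructs $v$ with the rising sun lemma. It then introduces two convexified systems with a third control, and relies twice on compactness theorems for upper semi-continuous differential inclusions. Later works use one of the formulations \cite{MillerSznaier} or approach the peak problem by duality \cite{GoreacRapaport}, and a different exponential smoothing of the maximum is studied in \cite{GWW}. We know of no other proof of the result of \cite{MRR}.

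Our purpose is to prove the five propositions in full from two observations about a single scalar function $y$. First, $z$ does not have to track the running maximum of $y$: it can accumulate every increase of $y$ until it reaches the level of the peak, and then stop. Second, the lower bound that the regularized dynamics imposes on $\dot z$ says exactly that $z$ and $z-\Phi_\theta(y-z)$ are non-decreasing, for an explicit function $\Phi_\theta$. Monotonicity passes to limits, which gives existence. It also bounds $y-z$, which gives convergence with a rate. From control theory we use only Filippov's classical results, and only for the original system.

Section \ref{sec_setup} fixes the setting. Sections \ref{sec_constraint} and \ref{sec_noconstraint} contain the proofs, with propositions numbered as their counterparts in \cite{MRR}. Section \ref{sec_illust} gives two examples, and Section \ref{sec_conclusion} compares the two proofs.

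\section{Problem and hypotheses}\label{sec_setup}

The setting is that of \cite{MRR}. The control system
\begin{equation}\label{sys}
\dot x=f(x,y,u),\qquad \dot y=g(x,y,u),\qquad u\in U\subset\Rset^p,
\end{equation}
with $y$ scalar, evolves in an invariant domain $\cD\subset\Rset^{n+1}$. The following hypothesis is in force in all statements.

\begin{assum}\label{assum1}
The set $U$ is compact, $f$ and $g$ are $C^1$ on $\cD\times U$, and on this set one has $\|f\|+|g|\le C(1+\|x\|+|y|)$ for some constant $C$.
\end{assum}

Fix $T>0$ and $(x_0,y_0)\in\cD$. Denote by $\cU$ and $\cV$ the sets of measurable functions from $[0,T]$ to $U$ and to $[0,1]$, respectively. Each $u\in\cU$ generates a unique absolutely continuous solution $(x,y):[0,T]\to\cD$ of \eqref{sys} starting from $(x_0,y_0)$, and $\cS$ is the set of these solutions. By Gronwall's lemma, we can fix $L>0$ such that
\[
\|\dot x\|+|\dot y|\le L\quad\text{a.e., for all }(x,y)\in\cS .
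\]
We write $s^+=\max(s,0)$ and $\hat y=\max_{t\in[0,T]}y(t)$. The peak problem and its value are
\[
\cP:\qquad V:=\inf_{(x,y)\in\cS}\hat y .
\]
We shall use the standard comparison principle in the following form.

\begin{lem}\label{lem_comp}
Let $a,b$ be absolutely continuous on $[0,T]$, with $a(0)\le b(0)$ and $\dot a\le\dot b$ a.e.\ on $\{a>b\}$. Then $a\le b$.
\end{lem}

\begin{proof}
The function $((a-b)^+)^2$ is absolutely continuous, vanishes at $0$, and has derivative $2(a-b)^+(\dot a-\dot b)\le0$ a.e.
\end{proof}

\section{Formulations with constraint}\label{sec_constraint}

Append to \eqref{sys} the equation
\begin{equation}\label{eqz}
\dot z=g(x,y,u)^+(1-v),\qquad z(0)=y_0,
\end{equation}
and consider the Mayer problem
\[
\cP_1:\qquad \inf_{(u,v)\in\cU\times\cV}z(T)\quad\text{subject to}\quad \cC:\ z\ge y\ \text{ on }[0,T].
\]
We begin by minimizing over $v$ alone.

\begin{prop}\label{prop_fixed}
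For each $u\in\cU$, the infimum of $z(T)$ over $v\in\cV$ subject to $\cC$ equals $\hat y$. It is attained by a control equal to $0$ on $[0,\tau]$ and to $1$ on $(\tau,T]$, for some $\tau\in[0,T]$.
\end{prop}

\begin{proof}
Solutions of \eqref{eqz} are non-decreasing, so $\cC$ implies $z(T)\ge\hat y$. The solution for $v=0$ is
\[
Z(t)=y_0+\int_0^t\dot y(s)^+\,ds\ \ge\ y(t).
\]
Hence $Z(0)\le\hat y\le Z(T)$, and $Z(\tau)=\hat y$ for some $\tau$. Switching to $v=1$ at time $\tau$ gives $z=\min(Z,\hat y)$, which satisfies $\cC$ and $z(T)=\hat y$.
\end{proof}

\begin{prop}\label{prop_state}
Problem $\cP_1$ has value $V$. A pair $(u,v)$ is optimal for $\cP_1$ if and only if $u$ is optimal for $\cP$ and $v$ is optimal for this $u$ in the problem of Proposition \ref{prop_fixed}.
\end{prop}

\begin{proof}
By Proposition \ref{prop_fixed}, admissible pairs satisfy $z(T)\ge\hat y\ge V$, and for every $u$ some $v$ makes the first inequality an equality. So the value is $V$, and a pair is optimal exactly when both inequalities are equalities.
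\end{proof}

Problem $\cP_2$ is obtained from $\cP_1$ by replacing $\cC$ with the mixed constraint
\[
\cC_m:\qquad (y-z)^+(1-v)+z-y\ge0\quad\text{a.e.\ on }[0,T].
\]

\begin{prop}\label{prop_mixed}
Problems $\cP_1$ and $\cP_2$ have the same admissible pairs, and are therefore equivalent.
\end{prop}

\begin{proof}
The left side of $\cC_m$ is non-negative where $z\ge y$, and equals $-v(y-z)$ elsewhere. So $\cC$ implies $\cC_m$. Conversely, $\cC_m$ forces $v=0$, hence $\dot z=\dot y^+\ge\dot y$, a.e.\ on $\{y>z\}$. Lemma \ref{lem_comp} then gives $\cC$.
\end{proof}

\section{Formulation without constraint and approximation}\label{sec_noconstraint}

We treat the discontinuous problem and its regularizations together. For $s\in\Rset$, set
\[
\chi_\theta(s)=e^{-\theta s^+}\quad(0<\theta<\infty),\qquad
\chi_\infty(s)=\begin{cases}1,&s\le0,\\ 0,&s>0.\end{cases}
\]
Note that $\chi_\theta(s)$ is non-increasing in $s$ and in $\theta$. For $\theta\in(0,\infty]$, let $\cS_\theta$ be the set of absolutely continuous solutions in $\cD\times\Rset$ of
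\begin{equation}\label{incl}
\begin{bmatrix}\dot x\\ \dot y\\ \dot z\end{bmatrix}\in
\bigcup_{(u,v)\in U\times[0,1]}
\begin{bmatrix}f(x,y,u)\\ g(x,y,u)\\ g(x,y,u)^+\big(1-v\,\chi_\theta(y-z)\big)\end{bmatrix}
\end{equation}
that start from $(x_0,y_0,y_0)$, and consider
\[
\cP_3^\theta:\qquad V_\theta:=\inf_{(x,y,z)\in\cS_\theta}z(T).
\]
The unconstrained formulation of \cite{MRR} is $\cP_3:=\cP_3^\infty$, and its approximations are the problems with $\theta<\infty$. The next hypothesis is used only where it is mentioned.

\begin{assum}\label{assum_conv}
For all $(x,y)\in\cD$, the set $G(x,y):=\{(f(x,y,u),g(x,y,u));\ u\in U\}$ is convex.
\end{assum}

We recall Filippov's selection lemma and compactness theorem for system \eqref{sys} (see \cite{Filippov} or \cite[Chapter 3]{BressanPiccoli}).
\begin{enumerate}[label=(F\arabic*)]
\item Every absolutely continuous solution of $(\dot x,\dot y)\in G(x,y)$ on $[0,T]$ that starts from $(x_0,y_0)$ belongs to $\cS$.
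\item Under Assumption \ref{assum_conv}, $\cS$ is compact for uniform convergence.\footnote{The domain need not be closed. Let $\Omega\supset\cD$ be an open set such that $f,g$ are $C^1$ on $\Omega\times U$. Filippov's theorem shows that a uniform limit of elements of $\cS$ solves \eqref{sys} for some $u\in\cU$ until it first leaves $\Omega$. By invariance, the solution generated by $u$ stays in $\cD$ on $[0,T]$, so no exit occurs.}
\end{enumerate}
We first eliminate the control $v$.

\begin{lem}\label{lem_ineq}
Let $\theta\in(0,\infty]$. A triple $(x,y,z)$ belongs to $\cS_\theta$ if and only if $(x,y)\in\cS$, $z$ is absolutely continuous, $z(0)=y_0$ and
\begin{equation}\label{ineq}
\dot y^+\big(1-\chi_\theta(y-z)\big)\ \le\ \dot z\ \le\ \dot y^+\quad\text{a.e.}
\end{equation}
Every such triple is generated by measurable controls $(u,v)\in\cU\times\cV$.
\end{lem}

\begin{proof}
Necessity follows from (F1) and $0\le v\le1$. Conversely, take $u\in\cU$ generating $(x,y)$, and set $v=(\dot y^+-\dot z)/(\dot y^+\chi_\theta(y-z))$ where the denominator is positive, and $v=0$ elsewhere. This $v$ is measurable. By \eqref{ineq}, almost everywhere $v\in[0,1]$ and $\dot z=\dot y^+(1-v\chi_\theta(y-z))$.
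\end{proof}

\begin{prop}\label{prop_P3}
The set $\cS_\infty$ is the set of admissible trajectories of $\cP_1$. Hence $V_\infty=V$, and every optimal solution of $\cP_3$ satisfies $z(T)=\hat y$, with $(x,y)$ generated by a control that is optimal for $\cP$. Under Assumption \ref{assum_conv}, problem $\cP_3$ has an optimal solution.
\end{prop}

\begin{proof}
For $\theta=\infty$, \eqref{ineq} gives $\dot z=\dot y^+\ge\dot y$ a.e.\ on $\{y>z\}$, so elements of $\cS_\infty$ satisfy $\cC$ by Lemma \ref{lem_comp}. Under $\cC$ one has $\chi_\infty(y-z)=1$, and the last line of \eqref{incl} is \eqref{eqz}. With Lemma \ref{lem_ineq}, the two sets of trajectories thus coincide, and the second assertion follows from Propositions \ref{prop_fixed} and \ref{prop_state}. Under Assumption \ref{assum_conv}, the continuous functional $(x,y)\mapsto\hat y$ attains its minimum on the compact set $\cS$, and Proposition \ref{prop_fixed} supplies an admissible $z$ with $z(T)=V$.
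\end{proof}

We turn to $\theta<\infty$. Define
\[
\Phi_\theta(s)=\frac{e^{\theta s^+}-1}{\theta}-s^+,\qquad
\varepsilon_\theta=\frac{\log(1+\theta LT)}{\theta}.
\]
The function $\Phi_\theta$ is $C^1$ on $\Rset$ with $\Phi_\theta'=1/\chi_\theta-1$, and $\varepsilon_\theta\to0$ as $\theta\to+\infty$.

\begin{lem}\label{lem_mono}
Let $0<\theta<\infty$. Two absolutely continuous functions $y,z$ satisfy the left inequality of \eqref{ineq} if and only if
\begin{equation}\label{mono}
z\quad\text{and}\quad z-\Phi_\theta(y-z)\quad\text{are non-decreasing.}
\end{equation}
Moreover, every $(x,y,z)\in\cS_\theta$ satisfies
\begin{equation}\label{gap}
\hat y\le z(T)+\varepsilon_\theta .
\end{equation}
\end{lem}

\begin{proof}
Since $\chi_\theta\le1$, the left inequality of \eqref{ineq} amounts to the two inequalities $\dot z\ge0$ and $\dot z\ge\dot y\,(1-\chi_\theta(y-z))$. These are equivalent to \eqref{mono}, because
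\[
\frac{d}{dt}\big(z-\Phi_\theta(y-z)\big)=\frac{\dot z-\dot y\,\big(1-\chi_\theta(y-z)\big)}{\chi_\theta(y-z)}\quad\text{a.e.}
\]
Now let $(x,y,z)\in\cS_\theta$, and let $t$ be a time at which $s:=y(t)-z(t)>0$. Applying \eqref{mono} between $0$ and $t$ gives $\Phi_\theta(s)\le z(t)-y_0$. Adding $s$ to both sides, we get
\[
\frac{e^{\theta s}-1}{\theta}\le y(t)-y_0\le LT,
\]
so $s\le\varepsilon_\theta$. Hence $y\le z+\varepsilon_\theta\le z(T)+\varepsilon_\theta$ on $[0,T]$.
\end{proof}

\begin{prop}\label{prop_approx}
$ $
\begin{enumerate}[label=\roman*.]
\item The value $V_\theta$ is non-decreasing in $\theta$, and $V-\varepsilon_\theta\le V_\theta\le V$ for $0<\theta<\infty$.
\item Under Assumption \ref{assum_conv}, problem $\cP_3^\theta$ has an optimal solution for each $0<\theta<\infty$.
\item Under Assumption \ref{assum_conv}, let $\theta_k$ be positive numbers increasing to $+\infty$, and let $(x_k,y_k,z_k)$ be any optimal solution of $\cP_3^{\theta_k}$. Along a subsequence, $(x_k,y_k)$ converges uniformly to an optimal solution $(x^\star,y^\star)$ of $\cP$, and $(\dot x_k,\dot y_k)$ converges weakly in $L_2$ to $(\dot x^\star,\dot y^\star)$. The whole sequence $z_k(T)$ is non-decreasing and tends to $\max_{t\in[0,T]}y^\star(t)$.
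\end{enumerate}
\end{prop}

\begin{proof}
i. By \eqref{ineq}, the set $\cS_\theta$ shrinks as $\theta$ grows. So $V_\theta$ is non-decreasing and at most $V_\infty=V$. The lower bound follows from \eqref{gap} and $\hat y\ge V$.

\medskip
ii. Take a minimizing sequence in $\cS_\theta$. Its last components are $L$-Lipschitz by \eqref{ineq}. By (F2) and the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to some $(x,y,z)$, where $(x,y)\in\cS$, $z$ is Lipschitz, $z(0)=y_0$ and $z(T)=V_\theta$. Limits of non-decreasing functions are non-decreasing, so $(y,z)$ satisfies \eqref{mono}, and hence the left inequality of \eqref{ineq}.

Let $\tilde z$ be the solution along $(x,y)$ for $v=1$, that is, of the Lipschitz equation
\[
\dot{\tilde z}=\dot y^+\big(1-\chi_\theta(y-\tilde z)\big),\qquad\tilde z(0)=y_0 .
\]
As $\chi_\theta$ is non-increasing, $\dot{\tilde z}\le\dot y^+(1-\chi_\theta(y-z))\le\dot z$ a.e.\ on $\{\tilde z>z\}$. Lemma \ref{lem_comp} gives $\tilde z(T)\le z(T)=V_\theta$, so $(x,y,\tilde z)\in\cS_\theta$ is optimal.

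\medskip
iii. By i., $z_k(T)=V_{\theta_k}$ is non-decreasing and tends to $V$. By (F2), a subsequence of $(x_k,y_k)$ converges uniformly to some $(x^\star,y^\star)\in\cS$. Since $\hat y_k\le V+\varepsilon_{\theta_k}$ by \eqref{gap}, the peak of $y^\star$ is $V$. Along this subsequence, the derivatives $(\dot x_k,\dot y_k)$ are bounded in $L_2$, and their integrals over each interval converge to those of $(\dot x^\star,\dot y^\star)$. Weak convergence follows by density of step functions.
\end{proof}

\begin{rem}
The sequence $z_k(T)$ is called increasing in the statement of \cite[Proposition 4.2]{MRR}, and non-decreasing in its proof. The latter is the correct reading, since the sequence is constant when $g=0$.
\end{rem}

\section{Illustrations}\label{sec_illust}

The two examples below are not needed for the proofs.

\subsection{The error bound is attained}

Take $f=0$ and $g=L$, so that $V=y_0+LT$. For $v=1$, the gap $w=y-z$ solves $\dot w=Le^{-\theta w^+}$ with $w(0)=0$. Thus $w(t)=\theta^{-1}\log(1+\theta Lt)$ and $z(T)=V-\varepsilon_\theta$. By Proposition \ref{prop_approx}, $V_\theta=V-\varepsilon_\theta$ for every $\theta\in(0,\infty)$.

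\subsection{The sets of extended trajectories need not be closed}

Take $f=0$, $g=u\in[-1,1]$ and $y_0=0$, so that Assumption \ref{assum_conv} holds. The controls $u_k(t)=\operatorname{sign}\sin(kt)$ and $v=0$ generate trajectories that lie in every $\cS_\theta$, including $\cS_\infty$. Their uniform limit has $y=0$ and $z(t)=t/2$, which violates $\dot z\le\dot y^+$. So upper semi-continuity alone does not allow one to pass to the limit in \eqref{incl}. This is why we pass to the limit only in the left inequality of \eqref{ineq}, and only for fixed $\theta$.

\section{Discussion and conclusions}\label{sec_conclusion}

We have recovered Propositions 3.1--3.3, 4.1 and 4.2 of \cite{MRR} under their original hypotheses. Table \ref{table} shows what replaces each of the main steps.

\begin{table}[ht!]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|p{6.2cm}|p{5cm}}
Step & Proof in \cite{MRR} & Present proof\\
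\hline\hline
Optimal $v$ & rising sun lemma, countably many intervals & intermediate value theorem\\
Existence for $\cP_3$ & convexified upper semi-continuous inclusion and its reachable set & same trajectories as $\cP_1$\\
Existence for $\cP_3^\theta$ & second convexified system, then comparison & property \eqref{mono}, then comparison\\
Limit $\theta\to+\infty$ & convergence of set-valued maps, limit in the discontinuous inclusion & inequality \eqref{gap}
\end{tabular}
\caption{Comparison of the two proofs}
\label{table}
\end{table}

Several ingredients come from \cite{MRR}: the formulations themselves, the argument on the set $\{y>z\}$ in Propositions \ref{prop_mixed} and \ref{prop_P3}, the nesting of the sets $\cS_\theta$, and the idea of letting $\dot z$ be too large and then returning to a true trajectory by comparison. The non-uniqueness of the optimal $v$, which we exploit, is noted in \cite[Remark 3.1]{MRR}. The function $Z-y_0$ is the positive variation in Jordan's decomposition of $y$, and $\Phi_\theta$ comes from the classical use of an integrating factor.

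The shorter route also gives some additional information under Assumption \ref{assum1} alone. One switch of $v$ suffices in $\cP_1$, $\cP_2$ and $\cP_3$. Every solution of the discontinuous inclusion is generated by measurable controls, a point left undecided in \cite[Remark 4.1]{MRR}. Finally, $V_\infty=V$, and the optimal peak lies in the interval $[V_\theta,V_\theta+\varepsilon_\theta]$, whose length cannot be reduced in general.

\end{document}
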